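# Borel directions and unique range sets of meromorphic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that uniqueness theorems for shared finite sets pass automatically from the plane to every angle about a Borel direction of infinite order, with no growth condition on the second function, and that they survive small perturbations of the sets. This is proved for every finite unique range set of entire functions, counting or ignoring multiplicities. For meromorphic functions it is proved, counting multiplicities, for two or more sets with at least seven points in all, and for one set of $n\ge7$ points if the plane theorem holds with multiplicities read modulo $n$. In every other direction, uniqueness fails in small angles. We also construct sets of 12 points (8 for entire functions) that give uniqueness *ignoring* multiplicities, both in the plane and about Borel directions of infinite order.

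**Key words:** Meromorphic function; Borel direction; Unique range set; Ahlfors islands.

**Mathematical Subject Classification (2020):** 30D35, 30D30, 30D45.

## 1 Introduction and main results

Let $\widehat{\mathbb C}$ be the Riemann sphere, $B(w,r)$ the open disc with centre $w$ and radius $r$, and $\mathbb D=B(0,1)$. For $0<\varepsilon<\pi$ put
$$\Omega(\theta,\varepsilon)=\{z\ne0:|\arg z-\theta|<\varepsilon\}.$$
Our notation for Nevanlinna theory follows [10].

For a finite set $S\subset\widehat{\mathbb C}$, let $\mu_{f,S}(z)$ be the multiplicity of $f$ at $z$ if $f(z)\in S$, and $0$ otherwise. Two functions share $S$ in a domain *CM* if $\mu_{f,S}=\mu_{g,S}$ there, *IM* if $f^{-1}(S)=g^{-1}(S)$ there, and *modulo $n$* if $\mu_{f,S}\equiv\mu_{g,S}\pmod n$ there. A *system* $\mathcal S=(S_1,\dots,S_k)$ consists of disjoint nonempty finite sets, and it is shared when each $S_\alpha$ is shared. A single set whose sharing in $\mathbb C$ forces nonconstant functions to coincide is a *unique range set*.

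The search for small sets and systems of this kind goes back to Gross [9]. For CM sharing, Yi [17] found a unique range set of 7 points for entire functions, and Frank and Reinders [8] found one of 11 points for meromorphic functions. For IM sharing, Bartels [2] obtained 17 points for meromorphic functions, and Chakraborty [6] gives 15. We know of no published IM example with fewer than 15 points, or with fewer than 9 for entire functions.

Zheng [18] and Lin, Mori and Tohge [11] studied sharing in angles. Later work concentrated the angle about one ray.

**Definition 1.1.** The ray $\arg z=\theta$ is a *Borel direction of infinite order* of a function $f$ meromorphic in $\mathbb C$ if, for each $\varepsilon>0$,
$$\limsup_{r\to\infty}\frac{\log n(r,\Omega(\theta,\varepsilon),f=a)}{\log r}=\infty$$
for all but at most two $a\in\widehat{\mathbb C}$. Here $n$ counts the $a$-points in the angle with $|z|\le r$.

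This includes the Borel directions of order $\rho(r)$ used in [12, 16], where $\rho(r)\to\infty$ is Hiong's order of $f$. Those papers require $g$ to lie in the class $M(\rho(r))$ defined by $0<\limsup \log T(r,g)/(\rho(r)\log r)\le1$.

**Theorem 1.1** (Long and Wu [12]). *Let $\arg z=\theta$ be a Borel direction of order $\rho(r)$ of $f$. If $g\in M(\rho(r))$ shares five values IM with $f$ in the angles $\Omega(\theta,\varepsilon)$, then $f\equiv g$.*

Five-value theorems based on Tsuji's characteristic can be found in [19]. Xu and Wang treated the unique range sets of Frank and Reinders, which are the zero sets of
$$P(w)=\tfrac{(n-1)(n-2)}2w^n-n(n-2)w^{n-1}+\tfrac{n(n-1)}2w^{n-2}-\gamma,\qquad n\ge11,\quad \gamma\ne0,1.\tag{1}$$

**Theorem 1.2** (Xu and Wang [16]). *Theorem 1.1 remains true if the five values are replaced by the zero set of (1), shared CM.*

These theorems are obtained by repeating a particular plane proof inside the angle. We ask whether the plane *statement* alone implies the local one, in which directions this can happen, and how few points suffice without multiplicities.

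**Definition 1.2.** Fix a class of functions (meromorphic or holomorphic) and a kind of sharing (CM or IM). In the holomorphic case all sets lie in $\mathbb C$. A system has *property (U)* if two functions $f,g$ of the class that share it in $\Omega$ coincide there, in each of these situations:

1. $\Omega=\mathbb C$, and $f,g$ are nonconstant.
2. $\Omega=\Omega(\theta,\varepsilon)$ for some $\varepsilon>0$, where $\arg z=\theta$ is a Borel direction of infinite order of $f$. The function $g$ need only be defined in $\Omega$.
3. $\Omega=\mathbb D$, and $f$ is *admissible*, that is, $\limsup_{r\to1}T(r,f)/\log\frac1{1-r}=\infty$.

**Theorem 1.3.** *Let $\mathcal S=(S_1,\dots,S_k)$ have $n$ points in all. Assume one of the following.*

*(a) $n\ge5$, and nonconstant entire functions sharing $\mathcal S$ CM (respectively IM) are identical.*

*(b) $n\ge7$, $k\ge2$, and nonconstant meromorphic functions in $\mathbb C$ sharing $\mathcal S$ CM are identical.*

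*(c) $n\ge7$, $k=1$, and nonconstant meromorphic functions in $\mathbb C$ sharing $S_1$ modulo $n$ are identical.*

*Then $\mathcal S$, and every system obtained by moving its points sufficiently little, has property (U). In case (a) this refers to holomorphic functions and the same kind of sharing. In cases (b) and (c) it refers to meromorphic functions and CM sharing.*

**Corollary 1.1.** *Every finite unique range set for entire functions, CM or IM, has the corresponding property (U). Those with $n$ points form an open subset of the space of $n$-point sets.*

**Corollary 1.2.** *The zero set of (1), and every $n$-point set sufficiently close to it, has property (U) for meromorphic functions and CM sharing.*

The next theorem needs no hypothesis in the plane and no multiplicities.

**Theorem 1.4.** *Let $(q,c)=(4,3)$ for meromorphic functions and $(q,c)=(2,4)$ for holomorphic functions. Let $b_1,\dots,b_q\in\mathbb C$ be distinct. Let $A_1,\dots,A_q$ be $c$-point sets containing $0$ and $1$, whose remaining $q(c-2)$ elements are algebraically independent over $\mathbb Q$.*

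*There is $\delta>0$ such that, if $0<\lambda<\delta$ and $A_i'$ is obtained by moving each point of $A_i$ by less than $\delta$, then*
$$S=\bigcup_{i=1}^q(b_i+\lambda A_i')\tag{2}$$
*has property (U) for IM sharing. Thus there is a nonempty open family of IM unique range sets with 12 points for meromorphic functions, and one with 8 points for entire functions.*

The restriction on the direction is necessary.

**Theorem 1.5.** *Let $f$ be nonconstant and meromorphic in $\mathbb C$, and suppose $\arg z=\theta$ is not a Borel direction of infinite order of $f$. For every finite set $S$ there is $g\not\equiv f$, meromorphic in $\mathbb C$, that shares each value of $S$ CM with $f$ in some $\Omega(\theta,\varepsilon)$. If $f$ is entire, $g$ can be taken entire.*

So, for any system with property (U), its preimages determine $f$ in every angle about a ray **if and only if** the ray is a Borel direction of infinite order.

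**Remark 1.1.** We do not know whether "modulo $n$" can be replaced by "CM" in hypothesis (c). We do not claim that 12 and 8 are minimal.

Theorem 1.3 is in the spirit of Bloch's principle [4], Brody's stability theorem [5] and Duval's refinement of Brody's lemma [7]. The difficulty here is that a rescaling limit of $(f,g)$ may have equal components or a constant component. We avoid both possibilities by combining Ahlfors' theory [1] with a lemma of Benjamini and Schramm [3]. Theorem 1.4 rests on the fact that the shape of a small cluster in (2) remains visible in its preimages.

## 2 Some Lemmas

**Lemma 2.1.** *In Definition 1.2, uniqueness in situation 3 implies uniqueness in situations 1 and 2.*

*Proof.* In situation 1, take $\varphi\not\equiv0$ holomorphic in $\mathbb D$ and vanishing at the points $1-j^{-1/2}$, $j\ge2$. The counting function of $f\circ\varphi$ for the value $f(0)$ is at least a positive multiple of $1/(1-r)$ for $r$ near $1$. Hence $f\circ\varphi$ is admissible. Composition preserves sharing, so $f\circ\varphi\equiv g\circ\varphi$ and $f\equiv g$.

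In situation 2, let $\theta=0$ and $\omega=\pi/(2\varepsilon)$. Map the angle onto $\mathbb D$ by
$$w=(z^\omega-1)/(z^\omega+1).\tag{3}$$
For $z\in\Omega(0,\varepsilon/2)$ with $1\le|z|\le R$ we have $1-|w|\ge c_0R^{-\omega}$, where $c_0>0$. At the radius $1-c_0R^{-\omega}/2$, the counting function of the transplanted $a$-points is therefore at least
$$\tfrac12c_0R^{-\omega}\,n(R,\Omega(0,\varepsilon/2),f=a)-O(1).$$
For suitable $a$ this is not $O(\log R)$. So the transplanted function is admissible. □

Let $h$ be nonconstant and meromorphic in $\mathbb D$. Let $D_1,\dots,D_q\subset\mathbb C$ be discs with disjoint closures and centres $a_i$. By an *island* we always mean a **simply connected** component of some $h^{-1}(D_i)$ that is relatively compact in $\mathbb D$. The function $h$ maps it properly onto $D_i$. Let $I(t,h)$ be the number of islands with closure in $|z|<t$, and put
$$E(t,h)=\sum_i n(t,h=a_i)-I(t,h).$$
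Each such island of degree $m$ contributes $m-1$ to $E(t,h)$. Each $a_i$-point in $|z|<t$ outside these islands contributes at least $1$. In particular, the number $I_d(t,h)$ of these islands with degree at most $d$ satisfies
$$I_d(t,h)\ge I(t,h)-E(t,h)/d.\tag{4}$$

Put $\kappa=2$ in the meromorphic case and $\kappa=1$ in the holomorphic case. Write
$$\langle u\rangle=\int_{1/2}^r u(t)\,\frac{dt}{t}.$$

**Lemma 2.2.** *Let $f\not\equiv g$ share IM in $\mathbb D$ a finite set $S\subset\mathbb C$ with $|S|\ge3$, and let $f$ be admissible. Put $Z=f^{-1}(S)$ and $n_Z(t)=|Z\cap B(0,t)|$. After possibly interchanging $f$ and $g$, there is a sequence $r\to1$ along which $T:=T(r,f)\to\infty$, $T(r,g)\le T$, and*
$$\log(2+n_Z(r))=o(T),\qquad \langle n(\cdot,f-g=0)\rangle\le2T+O(1).\tag{5}$$
*Moreover, for any fixed $q>\kappa$ discs as above and $h\in\{f,g\}$,*
$$\langle I(\cdot,h)\rangle\ge(q-\kappa)T(r,h)-o(T),\qquad \langle E(\cdot,h)\rangle\le\kappa T+o(T).\tag{6}$$

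*Proof.* An admissible function cannot omit three values, so $g$ is nonconstant. For now let $T=\max\{T(r,f),T(r,g)\}$. Define
$$A(t,h)=\frac1\pi\iint_{|z|<t}(h^\#)^2,\qquad L(t,h)=\int_{|z|=t}h^\#\,|dz|,$$
where $h^\#$ is the spherical derivative. Then $\langle A(\cdot,h)\rangle=T(r,h)+O(1)$.

The function $u(r)=1+\langle A(\cdot,f)+A(\cdot,g)+n_Z\rangle$ is $O(T)$. Since $\int u'/u^2<\infty$, we have $u'\le u^2/(1-r)$ outside a set on which $dr/(1-r)$ has finite integral. For $s$ near $1$, this set does not contain $[s,(1+s)/2]$. By admissibility we can thus choose $r\to1$ with
$$\log\big(2+A(r,f)+A(r,g)+n_Z(r)\big)=o(T).$$
Pass to a subsequence, and interchange the functions if necessary, so that $T=T(r,f)$. The first main theorem completes (5).

By the Schwarz inequality, $L^2\le2\pi^2A'$. With $\eta=1/(1+A(r,h))$ we obtain
$$\Big(\int_{1/2}^rL\,dt\Big)^2\le2\pi^2\int_{1/2}^rA'(t)(r-t+\eta)\,dt\int_{1/2}^r\frac{dt}{r-t+\eta}=O(T)\log(2+A(r,h)).$$
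Hence $\langle L\rangle=o(T)$.

Ahlfors' theorem ([1]; [10, Chapter 5]) states that the number of simply connected islands in $|z|<t$ over $q\ge3$ spherical discs with disjoint closures is at least $(q-2)A-CL$, where $C$ depends only on the discs. If $h$ is holomorphic, we add a disc about $\infty$, over which there is no island. This proves the first part of (6). The second part follows from the first main theorem. □

Let $Y\subset\mathbb C$ be finite, and let $d_y$ be the distance from $y\in Y$ to $Y\setminus\{y\}$. The point $y$ is *$(\delta,s)$-supported* if, for every $p\in\mathbb C$, the set $B(y,d_y/\delta)\setminus B(p,\delta d_y)$ contains at least $s$ points of $Y$.

**Lemma 2.3** (see [3, Lemma 2.3]). *For each $\delta\in(0,1)$ there is $K(\delta)$ such that, for every $s\ge2$, every finite $Y\subset\mathbb C$ has at most $K(\delta)|Y|/s$ points that are $(\delta,s)$-supported.*

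**Lemma 2.4.** *Let $U_\nu$ be an island of $h_\nu$ of degree at most $d$ over $B(a_\nu,r_0)$, where $a_\nu\to a$. Let $w_\nu\in U_\nu$ satisfy $h_\nu(w_\nu)=a_\nu$, and let $\rho_\nu$ be the conformal radius of $U_\nu$ at $w_\nu$. Then $B(w_\nu,\rho_\nu/4)\subset U_\nu$, and a subsequence of $h_\nu(w_\nu+\rho_\nu\zeta)$ converges in $|\zeta|<1/4$ to a nonconstant function.*

*Proof.* The inclusion is Koebe's theorem, and it makes the rescaled functions uniformly bounded. Let $\varphi_\nu:\mathbb D\to U_\nu$ be conformal with $\varphi_\nu(0)=w_\nu$. The maps $(\varphi_\nu-w_\nu)/\rho_\nu$ subconverge to a univalent function. The functions $(h_\nu\circ\varphi_\nu-a_\nu)/r_0$ are Blaschke products of degree at most $d$ that vanish at $0$. They subconverge to another such product, which is nonconstant. □

The equal-degree case of the next lemma is known from [13, 14]. The derivation argument is an elementary form of the deformation method of [15].

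**Lemma 2.5.** *Let $A_1,\dots,A_q$ be as in Theorem 1.4. If nonconstant polynomials $F,G$ satisfy $F^{-1}(A_i)=G^{-1}(A_j)$, then $i=j$, and either $F\equiv G$ or $\deg(F-G)>c$.*

*Proof.* By symmetry assume $\deg F\le\deg G=m$. Let $V$ be the common preimage.

Suppose $i\ne j$. Choose a derivation $\partial$ of the field $\mathbb C$ that vanishes on $A_i$ and at all but exactly one point of $A_j$. Let a dot denote its action on coefficients, and put $Q=\dot FG'-\dot GF'$.

Let $v\in V$ have multiplicities $\mu$ for $F$ and $\mu'$ for $G$, and put $a=G(v)$. Applying $\partial$ to the factorizations of $F-F(v)$ and $G-a$ gives
$$\dot F+(\partial v)F'\equiv0\pmod{(x-v)^{\mu}},\qquad \dot G+(\partial v)G'\equiv\partial a\pmod{(x-v)^{\mu'}}.$$
Consequently
$$Q\equiv-(\partial a)F'\pmod{(x-v)^{\mu+\mu'-1}}.\tag{7}$$
The points with $\partial a=0$ give $Q$ at least $(c-1)m\ge2m$ zeros, counted with multiplicity. Since $\deg Q<2m$, we get $Q\equiv0$. But $F'$ has order exactly $\mu-1$ at $v$, so (7) now forces $\partial a=0$ for every $a\in A_j$. This contradiction shows that $i=j$.

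If $\deg F<m$, then $(c-1)m+1\le|V|\le c(m-1)$. Hence $\deg(F-G)=m>c$.

Finally let $\deg F=m$. Divide by the leading coefficients to obtain monic polynomials $F_1,G_1$, and put $A=F_1(V)$ and $A'=G_1(V)$. By Newton's identities, the mean of $G_1$ over the roots of $F_1-w$ is $w+\beta$, with $\beta$ constant. Thus $A+\beta\subset\operatorname{conv}A'$. Likewise a translate of $A'$ lies in $\operatorname{conv}A$. It follows that $\operatorname{conv}A+\beta=\operatorname{conv}A'$.

If $w$ is an extreme point of $\operatorname{conv}A$, then $G_1=w+\beta$ on the whole fibre $F_1^{-1}(w)$. Two such fibres contain at least $m+1$ distinct points, so $G_1\equiv F_1+\beta$. Thus $G=\ell\circ F$ for an affine map $\ell$ preserving $A_i$. If $\ell$ were not the identity, it would be a rotation of finite order about the centroid of $A_i$, contrary to algebraic independence. □

The last lemma adapts the argument of [8].

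**Lemma 2.6.** *Nonconstant meromorphic functions $F,G$ in $\mathbb C$ that share the zero set $S$ of (1) modulo $n$ are identical.*

*Proof.* After composing with $e^z$ we may assume that both functions are transcendental. Put $T=T(r,F)+T(r,G)$ and
$$U=1/P(F),\qquad V=1/P(G),\qquad H=U''/U'-V''/V'.$$
Suppose $H\not\equiv0$. We use the following counting functions.

- $\overline N_S$ and $\overline N_C$ are the reduced counting functions of $S$ and of $\{0,1,\infty\}$, summed over $F$ and $G$.
- $N_0$ counts the remaining zeros of $F'$ and $G'$.
- $N_{11}$ counts the points where $\mu_{F,S}=\mu_{G,S}=1$.
- $N_*$ counts, once each, the points where $\mu_{F,S}\ne\mu_{G,S}$.

The only zeros of $P'$ are $0$ and $1$. The function $H$ has only simple poles and vanishes at the points counted by $N_{11}$. So, up to the usual error terms,
$$(n+1)T\le\overline N_S+\overline N_C-N_0,\qquad N_{11}\le\overline N_C+N_0+N_*.$$
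At a point counted by $N_*$ we have $\mu_{F,S}+\mu_{G,S}\ge n$. A pointwise comparison therefore gives $\overline N_S\le N_{11}+\frac n2T-N_*+O(1)$. Together these yield $(n+1)T\le(6+\frac n2+o(1))T$ outside a set of finite measure, which is impossible for $n\ge11$.

Hence $H\equiv0$, and $U$ is a nonconstant affine function of $V$. So $F$ and $G$ share $S$ CM, and $F\equiv G$ because $S$ is a unique range set [8]. □

## 3 The Proof of Theorem 1.3

In cases (b) and (c), apply a Möbius transformation so that $S=\bigcup S_\alpha\subset\mathbb C$. Put $d=3$ in case (a) and $d=5$ otherwise. Then
$$d\le n-2,\qquad n-2\kappa(1+1/d)\ge11/5.\tag{8}$$
Fix $r_0$ so that the discs of radius $r_0$ about the points of $S$, or of any sufficiently close system, have disjoint closures. Choose numbers $s_R\ge2$, $R=1,2,\dots$, with
$$\sum_{R\ge1}\frac{K(1/(32R))}{s_R}\le\frac1{20n}.\tag{9}$$

By Lemma 2.1 it suffices to work in $\mathbb D$. In Steps 1 and 2, let $f\not\equiv g$ share a nearby system, with one of the functions admissible. We use the notation of Lemma 2.2, with the discs just chosen.

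**Step 1. Many points lie in small-degree islands of both functions.** Call $w\in Z$ *good* if it lies in an island of $f$ and in an island of $g$, each of degree at most $d$. Select one good point from each island of $f$ that contains one. Let $X$ be the set of selected points, and $X_t=X\cap B(0,t)$.

At most $(1+1/d)E(t,g)$ points of $Z\cap B(0,t)$ lie outside the islands of $g$ of degree at most $d$. Hence
$$|X_t|\ge I_d(t,f)-(1+1/d)E(t,g).$$
By (4), (6) and (8),
$$\langle|X_t|\rangle\ge\tfrac{11}5T-o(T).\tag{10}$$

**Step 2. One of these points has a sparse neighbourhood and $f\ne g$.** For $w\in X$, let $\rho=\rho(w)$ be the conformal radius at $w$ of its island of $f$. Call $w$ *$R$-sparse* if $B(w,R\rho)\subset\mathbb D$ and, for some $p\in\mathbb C$,
$$\big|Z\cap B(w,R\rho)\setminus B(p,\rho/R)\big|<s_R.$$

*Claim. For every $R_0$, some $w\in X$ with $f(w)\ne g(w)$ is $R$-sparse for all $R\le R_0$.*

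The discs $B(w,\rho/4)$, $w\in X$, are disjoint, and each contains at most five points of $Z$. Among six equally spaced points on $|z-w|=\rho/8$, we can therefore choose one, $w^*$, at distance at least $\rho/16$ from $Z$. Put
$$Y_t=(Z\cap B(0,t))\cup\{w^*:w\in X_t\}.$$
Then $|Y_t|\le2n_Z(t)$, and the distance from $w^*$ to the rest of $Y_t$ lies in $[\rho/16,\rho/8]$.

If $|w|+R\rho<t$ and $w^*$ is not $(1/(32R),s_R)$-supported in $Y_t$, then $w$ is $R$-sparse. By Lemma 2.3 and (9), the number of $w\in X_t$ that fail to be $R$-sparse for some $R\le R_0$ is at most
$$\frac{n_Z(t)}{10n}+b(t),\qquad b(t)=\#\{w\in X:|w|<t\le|w|+R_0\rho(w)\}.\tag{11}$$

To estimate $b$, put $u=r-|w|$ and $\sigma=\min\{\rho/4,u/2\}$ for $w\in X_r$, and let $\eta=1/(1+n_Z(r))$. Then $\langle b\rangle\le8R_0\sum\sigma$. The discs $B(w,\sigma)$ are disjoint, so
$$\sum\frac{\pi\sigma^2}{u+\eta}\le2\iint_{|z|<r}\frac{dx\,dy}{r-|z|+\eta}=O\big(\log(2+n_Z(r))\big)=o(T).$$
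Also $\sum(u+\eta)\le1+\int_0^rn_Z(t)\,dt=O(T)$. The Schwarz inequality gives $\langle b\rangle=o(T)$.

We have $\langle n_Z\rangle\le nT+O(1)$. So by (10) and (11), the points of $X$ that are $R$-sparse for all $R\le R_0$ have integrated counting function at least $\frac{21}{10}T-o(T)$. By (5) they cannot all be zeros of $f-g$. This proves the claim.

**Step 3. Passage to a limit.** Suppose the theorem is false. Then there are systems $\mathcal S_\nu\to\mathcal S$, possibly all equal to $\mathcal S$, and pairs $f_\nu\not\equiv g_\nu$ as above. Let $w_\nu$ be given by the claim with $R_0=\nu$. Put $\rho_\nu=\rho(w_\nu)$ and
$$F_\nu(\zeta)=f_\nu(w_\nu+\rho_\nu\zeta),\qquad G_\nu(\zeta)=g_\nu(w_\nu+\rho_\nu\zeta),\qquad|\zeta|<\nu.$$
Let $Z_\nu$ be the common preimage, under these functions, of the points of $\mathcal S_\nu$. We pass to subsequences freely.

Let $\rho_\nu'$ be the conformal radius at $w_\nu$ of the island of $g_\nu$. Suppose $\rho_\nu'/\rho_\nu\to\infty$. Then $Z_\nu$ has at most $d$ points in each of a sequence of discs exhausting $\mathbb C$. By Montel's theorem, $F_\nu$ converges off at most $d$ points. The limit is nonconstant by Lemma 2.4, omits $S$ there by Hurwitz's theorem, and is rational by Picard's theorem. It must then take all $n$ values of $S$ at those $d$ points and $\infty$, contrary to (8).

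Interchanging the two functions and the two scales excludes $\rho_\nu'/\rho_\nu\to0$ in the same way. By Lemma 2.4, therefore, $F_\nu$ and $G_\nu$ converge near $0$ to nonconstant functions $F$ and $G$. Since $F_\nu(0)$ and $G_\nu(0)$ are different points of $\mathcal S_\nu$,
$$F(0)\ne G(0).\tag{12}$$

Call $x\in\mathbb C$ *heavy* if $|Z_\nu\cap V|$ is unbounded as $\nu\to\infty$ for every neighbourhood $V$ of $x$. We may assume that, for each $R$, the rescaled centres $p$ in the definition of sparseness converge in $\widehat{\mathbb C}$. All heavy points in $B(0,R)$ then lie in one closed disc of radius $1/R$. Hence there is at most one heavy point.

Let $W$ be $\mathbb C$ with that point, if any, removed. The sets $Z_\nu$ have locally bounded cardinality in $W$, so we may assume that they accumulate in $W$ only on a discrete closed subset $Z_\infty$. By Montel's theorem, $F_\nu\to F$ and $G_\nu\to G$ on $W\setminus Z_\infty$. The limits omit $S$ there, and so extend meromorphically to $W$ by Picard's theorem.

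**Step 4. The limits share $\mathcal S$.** In case (a), the maximum principle extends the convergence across $Z_\infty$. Thus $F$ and $G$ are holomorphic in $W$. By Hurwitz's theorem they share $\mathcal S$ in the required sense.

In cases (b) and (c), convergence may fail at a point $x\in Z_\infty$. Take a small disc about $x$ whose closure contains no other point of $Z_\infty$ and whose boundary contains no pole of $F$ or $G$. Count points in this disc with multiplicity. For large $\nu$, the argument principle gives
$$\#\{F_\nu\in S_{\alpha,\nu}\}=\mu_{F,S_\alpha}(x)+|S_\alpha|\big(\#\{F_\nu=\infty\}-\#\{F=\infty\}\big),$$
and similarly for $G_\nu$. The left sides agree. Hence there is an integer $m$, independent of $\alpha$, such that
$$\mu_{F,S_\alpha}(x)-\mu_{G,S_\alpha}(x)=m|S_\alpha|,\qquad\alpha=1,\dots,k.$$
For $k=1$ this is sharing modulo $n$. For $k\ge2$, a nonzero $m$ would put $F(x)$ or $G(x)$ in two disjoint sets. So $m=0$ and the sharing is CM.

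If $W=\mathbb C\setminus\{p\}$, compose $F$ and $G$ with $p+e^\zeta$. In every case the hypothesis of the theorem gives $F\equiv G$, contrary to (12). □

*Proof of Corollaries 1.1 and 1.2.* A set of at most four points is preserved by a nontrivial Möbius involution $M$. If $f$ is nonconstant, entire and omits $M(\infty)$, then $M\circ f$ is a different entire function sharing the set CM with $f$. So a unique range set for entire functions has at least five points, and case (a) gives Corollary 1.1. Corollary 1.2 follows from case (c) and Lemma 2.6. □

## 4 The Proof of Theorem 1.4

We use two families of discs. The discs $D_i=B(b_i,r_0)$ are fixed and have disjoint closures. For $a\in S$ put $\Delta_a=B(a,\eta\lambda)$, where $\eta$ is one third of the least distance between two points of the same $A_i$. For small $\delta$ these discs also have disjoint closures.

**Lemma 4.1.** *The following holds if $\delta$ is small enough. Let $f,g$ share the set (2) IM, and let $U$ be an island of $f$ over some $D_i$, of degree at most 8. Then*

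*(i) $f-g$ has at least $c$ zeros in $U$, counted with multiplicity, or*

*(ii) for some $a\in S$, a connected subset of $U\cap g^{-1}(\Delta_a)$ contains $c$ distinct $a$-points of $g$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\lambda\to0$ and $A_l'\to A_l$ for all $l$. We pass to subsequences freely and keep $i$ fixed. Let $Z=f^{-1}(S)\cap U$. By a conformal map we may take $U=\mathbb D$ and $0\in Z$.

The functions $(f-b_i)/r_0$ are Blaschke products of degree at most 8 whose values at $0$ tend to $0$. So they converge to a nonconstant function vanishing at $0$. On a fixed disc about $0$ we can thus write $f-f(0)=pu$, where $p$ is a polynomial of degree at most 8 and $u$ converges to a zero-free function.

Choose $\tau$ with $\max_{|z|\le\tau}|f(z)-f(0)|=\lambda$. Then $\tau\to0$, and the factorization shows that
$$F_\lambda(\zeta)=\frac{f(\tau\zeta)-b_i}{\lambda}$$
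converges locally uniformly in $\mathbb C$ to a polynomial $F$ of degree $m$, where $1\le m\le8$.

The sets $Z/\tau$ converge to $V=F^{-1}(A_i)$. Near a point of $V$ of multiplicity $\mu$ they have at least one and at most $\mu$ points. The number of simple points of $V$ is at least
$$cm-2(m-1)\ge c.$$

Fix a simple point $\zeta_1\in V$. We may assume that, at the corresponding point of $Z$, the value of $g$ is $a=b_j+\lambda\alpha'$, with $j$ fixed and $\alpha'\to\alpha\in A_j$. Put
$$G_\lambda(\zeta)=\frac{g(\tau\zeta)-b_j}{\lambda}.$$
These functions omit $A_j'$ off $Z/\tau$, so they converge on $\mathbb C\setminus V$. Near a simple point of $V$ they still omit two values of $A_j'$. Send those values to $0$ and $\infty$, and apply the maximum principle to the functions or their reciprocals. This extends the convergence across the simple point. Call the limit $G$. Then $G(\zeta_1)=\alpha$.

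**Case 1: $G$ is constant.** Take a connected compact neighbourhood of $c$ simple points that avoids the multiple points of $V$. On it $G_\lambda\to\alpha$ uniformly. This gives (ii), a contradiction.

**Case 2: $G$ is nonconstant.** Around any point of $\mathbb C$ choose a small circle that avoids $V$ and the poles of $G$, and encloses at most one point of $V$. The functions $G_\lambda$ are eventually bounded on this circle.

We claim that they eventually have no pole inside it. This is clear in the holomorphic case. In the meromorphic case, a pole would make $G_\lambda$ take every sufficiently large value inside the circle, by the argument principle. In particular, $g$ would take the nine values in the other three clusters of $S$. But the circle encloses at most eight points of $Z/\tau$.

Hence $G_\lambda\to G$ locally uniformly in $\mathbb C$, and $G$ is entire. Hurwitz's theorem gives $G^{-1}(A_j)=V$, so $G$ is a polynomial by Picard's theorem. By Lemma 2.5, $i=j$, and either $F\equiv G$ or $\deg(F-G)>c$.

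If $F\equiv G$, consider the point of $Z/\tau$ near any simple point of $V$. There $F_\lambda$ and $G_\lambda$ take values in $A_i'$ with the same limit, so these values are eventually equal. This gives $c$ zeros of $f-g$. If $\deg(F-G)>c$, Hurwitz's theorem gives more than $c$ zeros. Either way (i) holds, a contradiction. □

Now fix $S$ as in (2), with $\delta$ as in Lemma 4.1. By Lemma 2.1 it suffices to exclude a pair $f\not\equiv g$ sharing $S$ IM in $\mathbb D$, with one function admissible. Apply Lemma 2.2, using the discs $D_i$ for $f$ and the discs $\Delta_a$ for $g$. By (4) and (6),
$$\langle I_8(\cdot,f)\rangle\ge\Big(q-\kappa-\frac\kappa8\Big)T-o(T).\tag{13}$$

The islands counted by $I_8(t,f)$ are disjoint. At most $n(t,f-g=0)/c$ of them satisfy (i).

To count those satisfying (ii), mark one point of $Z=g^{-1}(S)$ in each island counted by $I(t,g)$. At most $E(t,g)$ points of $Z\cap B(0,t)$ remain unmarked. The $c$ points in (ii) lie in one component of $g^{-1}(\Delta_a)$, so at least $c-1$ of them are unmarked. Hence at most $E(t,g)/(c-1)$ islands satisfy (ii).

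Combining these bounds with (5), (6) and (13), we get
$$q-\kappa-\frac\kappa8\le\frac2c+\frac\kappa{c-1}.$$
For $(q,c,\kappa)=(4,3,2)$ this says $\frac74\le\frac53$. For $(q,c,\kappa)=(2,4,1)$ it says $\frac78\le\frac56$. Both are false. □

## 5 The Proof of Theorem 1.5

Let $\theta=0$. By hypothesis there are $\varepsilon>0$ and three values whose counting functions in $\Omega=\Omega(0,\varepsilon)$ grow at most polynomially. After a Möbius transformation we may assume that $\infty$ is one of them. If $f$ is entire, no transformation is needed.

Let $\Pi\not\equiv0$ be an entire function of finite order whose zeros are the poles of $f$ in $\Omega\cup\{0\}$, with their multiplicities. Put $h=\Pi f$.

Transplant to $\mathbb D$ by (3). The disc $|w|\le r$ corresponds to points with $|z|=O((1-r)^{-1/\omega})$. By the second main theorem, the characteristic of the transplanted $f$ is $O((1-r)^{-K})$ for some $K$. A bound of this form also holds for $\Pi$, and hence for $h$.

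Since $h$ is holomorphic in $\Omega$, the Poisson–Jensen formula bounds the logarithm of its transplanted maximum modulus by a power of $1/(1-r)$. Returning to the angle, we find a constant $C$ and an integer $N\ge1$ such that
$$|\Pi(z)|+|h(z)|\le Ce^{|z|^N},\qquad z\in\Omega(0,\varepsilon/2).\tag{14}$$

Let $a_1,\dots,a_l$ be the finite points of $S$. For $\eta>0$ define
$$g=f+\eta\,e^{-2lz^N}\prod_{i=1}^l(h-a_i\Pi).$$
Then $g\not\equiv f$ is meromorphic in $\mathbb C$, and it is entire if $f$ is. The difference $g-f$ is holomorphic in $\Omega$, so $f$ and $g$ share $\infty$ CM there. Moreover,
$$g-a_j=(f-a_j)\Big(1+\eta\,e^{-2lz^N}\,\Pi\prod_{i\ne j}(h-a_i\Pi)\Big).$$
For $|\arg z|<\min\{\varepsilon/2,\pi/(3N)\}$ we have $\operatorname{Re}z^N\ge|z|^N/2$. By (14), the last factor is holomorphic and zero-free in this angle when $\eta$ is small. Thus $f$ and $g$ share every value of $S$ CM there. □

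## References

[1] L. Ahlfors, Zur Theorie der Überlagerungsflächen, Acta Math. 65 (1935), 157–194.

[2] S. Bartels, Meromorphic functions sharing a set with 17 elements ignoring multiplicities, Complex Variables Theory Appl. 39 (1999), 85–92.

[3] I. Benjamini and O. Schramm, Recurrence of distributional limits of finite planar graphs, Electron. J. Probab. 6 (2001), no. 23.

[4] W. Bergweiler, Bloch's principle, Comput. Methods Funct. Theory 6 (2006), 77–108.

[5] R. Brody, Compact manifolds and hyperbolicity, Trans. Amer. Math. Soc. 235 (1978), 213–219.

[6] B. Chakraborty, On the cardinality of a reduced unique-range set, Ukrainian Math. J. 72 (2021).

[7] J. Duval, Sur le lemme de Brody, Invent. Math. 173 (2008), 305–314.

[8] G. Frank and M. Reinders, A unique range set for meromorphic functions with 11 elements, Complex Variables Theory Appl. 37 (1998), 185–193.

[9] F. Gross, Factorization of meromorphic functions and some open problems, Lecture Notes in Math. 599, Springer, 1977, 51–67.

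[10] W. K. Hayman, Meromorphic Functions, Clarendon Press, Oxford, 1964.

[11] W. C. Lin, S. Mori and K. Tohge, Uniqueness theorems in an angular domain, Tohoku Math. J. 58 (2006), 509–527.

[12] J. R. Long and P. C. Wu, Borel directions and uniqueness of meromorphic functions, Chinese Ann. Math. 33A (2012), 261–266.

[13] I. Ostrovskii, F. Pakovitch and M. Zaidenberg, A remark on complex polynomials of least deviation, Internat. Math. Res. Notices (1996), 699–703.

[14] F. Pakovich, On polynomials sharing preimages of compact sets, and related questions, Geom. Funct. Anal. 18 (2008), 163–183.

[15] G. Xu, Subvarieties of general hypersurfaces in projective space, J. Differential Geom. 39 (1994), 139–172.

[16] H. Y. Xu and H. Wang, The Borel direction and uniqueness of meromorphic function, J. Comput. Anal. Appl. 20 (2016), no. 7.

[17] H. X. Yi, A question of Gross and the uniqueness of entire functions, Nagoya Math. J. 138 (1995), 169–177.

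[18] J. H. Zheng, On uniqueness of meromorphic functions with shared values in some angular domains, Canad. Math. Bull. 47 (2004), 152–160.

[19] J. H. Zheng, Value Distribution of Meromorphic Functions, Tsinghua University Press, Beijing, 2010.
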